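\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\LT}{\bar\Lambda_T}
\newcommand{\Ls}{\Lambda^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Relative-Error Gaussian Approximation for\\ Temporal Difference Learning and Its Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Li, Wei and Rinaldo proved that the rescaled error of averaged Temporal Difference (TD) learning is Gaussian up to $O(T^{-1/3})$ on convex sets. This rate has since been improved to the optimal $O(T^{-1/2})$. Neither bound is informative about a set that the Gaussian misses with probability $\delta\ll T^{-1/2}$. For a fixed problem with independent samples and stepsizes $\eta_0t^{-\alpha}$, we prove three results. (i) The approximation holds on convex sets in \emph{relative} error, which for $\alpha=1/2$ has the optimal order $\log^{3/2}(e/\delta)/\sqrt T$. (ii) It remains valid until $\log(1/\delta)$ reaches the order $(\log T)^{1/(1-\alpha)}$, and fails beyond that order whenever some transition is expanding. With one feature we find the exact threshold constant. (iii) For $\alpha=1/2$, discarding $T^{2/3}$ initial iterates restores the classical Cram\'er range $\log(1/\delta)=o(T^{1/3})$. These results give relative bounds on the miscoverage of plug-in confidence regions.
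\end{abstract}

\section{Introduction}

A confidence region of nominal level $1-\delta$ is useful when it misses its target with probability close to $\delta$. A Berry--Esseen bound controls the difference between these two numbers, so it certifies the region only when $\delta$ is much larger than the bound. Safety requirements and multiple-testing corrections call for small $\delta$, and then one needs to control the ratio. We study this ratio for TD learning \cite{sutton} with linear function approximation and Polyak--Ruppert averaging \cite{pj}.

For independent samples, the absolute error over convex sets is well understood as a function of the number $T$ of iterations. Samsonov et al.\ \cite{samsonov} obtained the rate $T^{-1/4}$ up to logarithms. Wu, Li, Wei and Rinaldo \cite[Theorem 3.1]{wu} proved a bound of order $T^{-\alpha/2}+T^{\alpha-1}$, which is $T^{-1/3}$ at best. See \cite{b25} for general linear stochastic approximation and \cite{cai} for the dependence on the dimension. Recently, Butyrin, Moulines, Naumov and Samsonov \cite{b26} proved the bound $O(T^{\alpha-1})$ for $\alpha\in[1/2,1)$ in fixed dimension, with a matching lower bound.

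Relative errors are the subject of Cram\'er's theory \cite{cramer}. For an average of bounded independent variables, the Gaussian tail at $x$ standard deviations has relative error $O((1+x^3)/\sqrt T)$ for $x\le T^{1/6}$. There are multivariate versions \cite{bahr,fls}, versions for dependent sums \cite{fanshao,fk,jirak}, and a version for stochastic gradient descent based on stationary exponential moment estimates \cite{sgd}. TD learning has an additional obstacle. A single update can expand the error, and such multiplicative noise produces tails heavier than any Weibull tail \cite{cmz,amz,wu}. We determine how far into the tails the average is nevertheless Gaussian. Our contributions are as follows.

\begin{enumerate}
\item \emph{Berry--Esseen bounds in relative error.} Theorem~\ref{thm:main} gives a bound proportional to $\delta$, up to logarithms, for all convex sets that the Gaussian misses with probability at most $\delta$. The case $\delta=1$ is the optimal convex-distance rate of \cite{b26}.
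\item \emph{A local limit theorem.} After smoothing at a scale far below $T^{-1/2}$, the density is Gaussian in relative error (Theorem~\ref{thm:local}). No smoothness or non-lattice condition is imposed on the data.
\item \emph{Tightness.} Theorem~\ref{thm:sharp} shows that both the rate and the range of $\delta$ have the optimal order. For $d=1$ it locates the end of the range exactly.
\item \emph{Statistical inference.} The plug-in ellipsoids and simultaneous intervals of \cite{wu} have miscoverage $\delta(1+o(1))$ even when $\delta$ decays faster than every power of $T$ (Theorem~\ref{thm:inf}).
\end{enumerate}

\textbf{Scope.} As in \cite{wu,b26}, the samples are i.i.d. As in \cite{b26}, the problem is fixed, and we do not track how constants depend on it or on its dimension.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$, and $\varphi_\Lambda$ for the density of $\mathcal N(0,\Lambda)$. The positive constants $c,C,T_0$, and those in $O(\cdot)$, may change between occurrences. They depend only on the law of one sample, the features, $\gamma,\theta_0,\eta_0,\alpha$, and any parameters declared fixed. All statements are for $T\ge T_0$. Convex sets are Borel.

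\section{Background}

\paragraph{Policy evaluation with linear features.}
Consider a finite Markov decision process (MDP) with discount $\gamma\in[0,1)$, rewards $r(s,a)\in[0,1]$, and a policy with stationary distribution $\mu$. We observe i.i.d.\ triples $X_t=(s_t,a_t,s_t')$, where $s_t\sim\mu$, the policy selects $a_t$, and $s_t'$ is the next state. Let $\cF_t=\sigma(X_1,\dots,X_t)$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and $\E[\phi(s_t)\phi(s_t)^\top]\succeq\lambda_0I$ with $\lambda_0>0$. Put
\[
A_t=\phi(s_t)(\phi(s_t)-\gamma\phi(s_t'))^\top,\qquad b_t=r(s_t,a_t)\phi(s_t),\qquad A=\E A_t .
\]
Then $\|A_t\|\le2$. Since $s_t$ and $s_t'$ have the same law, Cauchy--Schwarz gives
\begin{equation}\label{eq:A}
v^\top Av\ge4\beta\|v\|^2\quad\text{for all }v,\qquad\beta:=(1-\gamma)\lambda_0/4 .
\end{equation}
The target is $\theta^\star=A^{-1}\E b_t$. The noise $\zeta_t=b_t-A_t\theta^\star$ is bounded and centered, and we assume $\Gamma=\operatorname{Cov}(\zeta_t)\succ0$.

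\paragraph{TD learning with averaging.}
Fix $\theta_0\in\mathbb R^d$, any $\eta_0>0$ and $\alpha\in[1/2,1)$. With $\eta_t=\eta_0t^{-\alpha}$, the iterates and their errors are
\[
\theta_t=\theta_{t-1}-\eta_t(A_t\theta_{t-1}-b_t),\qquad\Delta_t=\theta_t-\theta^\star .
\]
We allow a burn-in of any integer length $0\le n\le T^{1/(2\alpha)}$, and set
\[
H=n+T,\qquad\bar\theta_T=\frac1T\sum_{t=n+1}^{H}\theta_t,\qquad W=\sqrt T(\bar\theta_T-\theta^\star).
\]
The estimator of \cite{wu} is the case $n=0$. No constant depends on $n$.

\section{Results}

The limiting covariance of $W$ is $\Ls=A^{-1}\Gamma A^{-\top}$. Following \cite{wu}, we also use the covariance of its linear part,
\[
\LT=\frac1T\sum_{t=1}^HQ_t^0\,\Gamma\,Q_t^{0\top},\qquad
Q_t^0=\eta_t\sum_{j=\max(t,n+1)}^H\ \prod_{k=t+1}^j(I-\eta_kA).
\]
Throughout, $\Lambda$ is either of these matrices and $Z\sim\mathcal N(0,\Lambda)$. For $\delta\in(0,1]$ let $\ell_\delta=\log(e/\delta)$ and
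\[
\varepsilon_T(\delta)=\begin{cases}\ell_\delta^{3/2}T^{-1/2}&\text{if }\Lambda=\LT,\\[2pt]
\ell_\delta^{3/2}T^{-1/2}+\ell_\delta T^{\alpha-1}&\text{if }\Lambda=\Ls.\end{cases}
\]
The range of the approximation is described by
\[
\mathsf p_n(R)=\PP\Big(\sup_{t\ge n}\|\Delta_t\|>R\Big)\qquad\text{and}\qquad
\omega_{n,T}=n^\alpha\log T+(\log T)^{1/(1-\alpha)} .
\]

\subsection{Berry--Esseen bounds in relative error}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ satisfy $\varepsilon_T(\delta)\le1$. For every convex set $\cB$ with $\PP(Z\notin\cB)\le\delta$,
\begin{equation}\label{eq:main}
\big|\PP(W\notin\cB)-\PP(Z\notin\cB)\big|\le C\varepsilon_T(\delta)\,\delta+\mathsf p_n\Big(c\sqrt{T/\log(T/\delta)}\Big).
\end{equation}
If in addition $\ell_\delta\le c\,\omega_{n,T}$, the last term is at most $\delta/T$. In that case, whenever $\PP(Z\notin\cB)=\delta$,
\begin{equation}\label{eq:ratio}
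\left|\frac{\PP(W\notin\cB)}{\PP(Z\notin\cB)}-1\right|\le C\varepsilon_T(\delta).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{On the range.} Without burn-in, \eqref{eq:ratio} holds for $\delta\ge\exp\{-c(\log T)^{1/(1-\alpha)}\}$. This includes every polynomial level $T^{-k}$, and $\eta_0$ does not depend on $\delta$. Now take $\alpha=1/2$ and $n=\lceil T^{2/3}\rceil$, which discards a vanishing fraction of the iterates. Then $\omega_{n,T}\ge T^{1/3}\log T$, so the relative error with respect to $\mathcal N(0,\Ls)$ is
\[
O\big(\ell_\delta^{3/2}/\sqrt T\big)\qquad\text{for all }\ell_\delta\le T^{1/3}/2 .
\]
These are Cram\'er's rate and range for independent sums. In the tabular case the iterates are bounded, so the last term of \eqref{eq:main} vanishes and no burn-in is needed.

\textbf{Comparison with Wu et al.\ \cite{wu} and Butyrin et al.\ \cite{b26}.} When $\delta=1$, every convex set is admissible. The theorem then bounds the convex distance by $CT^{-1/2}$ for $\LT$ and by $CT^{\alpha-1}$ for $\Ls$. This removes the term $T^{-\alpha/2}$ from \cite[Theorem 3.1]{wu}, an improvement first obtained in \cite[Theorem 2.1]{b26} by Stein's method. The new content concerns small $\delta$. For example, let $n=0$ and $\alpha=1/2$, and consider a set missed with Gaussian probability $1/T$. The error bound of \cite{b26} is $O(T^{-1/2})$, larger than the probability being estimated, whereas \eqref{eq:main} gives $O(T^{-3/2}\log^{3/2}T)$.

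\subsection{A local limit theorem}

The law of $W$ is discrete, so we add a small independent Gaussian vector with covariance $h^2I$. Define
\[
\cG=\Big\{\max_{n\le t\le H}\|\Delta_t\|\le R\Big\},\qquad f(y)=\E\big[\varphi_{h^2I}(y-W)\one_{\cG}\big].
\]
Thus $f$ is the density of the smoothed error restricted to $\cG$.

\begin{theorem}\label{thm:local}
Fix $M\ge1$ and $\kappa\in(0,1/6]$. Let $R\ge T^{1/4}$ and $T^{-1/2-\alpha+2\kappa}\le h\le T^{-1/2}$. Then
\[
\left|\frac{f(y)}{\varphi_{\LT}(y)}-1\right|\le C\,\frac{(1+\|y\|)^3}{\sqrt T}
\qquad\text{whenever }1+\|y\|\le\min\{MT^{1/6},\,c\sqrt T/R\}.
\]
\end{theorem}

For a normalized sum of i.i.d.\ lattice variables, the analogous statement is false once $h\ll T^{-1/2}$. It holds here because the last samples enter the average with small, gradually varying weights.

The proof, in Appendix~\ref{app:local}, combines exponential tilting with Fourier inversion, as in the classical theory \cite{cramer,richter}. It uses the perturbation expansion of Aguech, Moulines and Priouret \cite{amp}, which also underlies \cite{b25,b26}. At high frequencies it freezes most samples and expands the nonlinear part, a device from the theory of $U$-statistics \cite{bgz}. Two further steps are specific to our problem. We construct the tilt backward in time, so that the samples stay independent and the part of the exponent not absorbed by the tilt is a martingale. We then control that martingale with the iterates truncated only at radius $c\sqrt T/(1+\|y\|)$. This large radius is what yields the exact range.

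\subsection{Tightness}

Call $(s,a,s')$ an \emph{expanding transition} if it has positive probability and $\gamma\ip{\phi(s)}{\phi(s')}>\|\phi(s)\|^2$. The three-state example with which \cite{wu} rules out Chernoff-type bounds has such a transition, and we borrow the idea of repeating it.

\begin{theorem}\label{thm:sharp}
The following statements hold for either choice of $\Lambda$.
\begin{enumerate}
\item[(a)] \emph{Rate.} Let $n=0$. There are a one-state MDP and $\delta_0>0$ such that, whenever $\delta\le\delta_0$ and $\varepsilon_T(\delta)\le1$, some half-line $\cB$ has $\PP(Z\notin\cB)=\delta$ and $\PP(W\notin\cB)\ge(1+c\,\varepsilon_T(\delta))\delta$.
\item[(b)] \emph{Excursions.} For every MDP and every $x\ge1$,
\[
\PP(\|W\|>x)\ge cT^{-1}\,\mathsf p_n(Cx\sqrt T)-e^{-T^\alpha}.
\]
\item[(c)] \emph{Range.} Suppose there is an expanding transition and $C\omega_{n,T}\le\ell_\delta\le T^{2/5}$. Then the centered ball $\cB$ with $\PP(Z\notin\cB)=\delta$ has $\PP(W\notin\cB)\ge\sqrt\delta$.
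\item[(d)] \emph{Exact threshold.} Suppose there is an expanding transition, $d=1$ and $n=0$. Put
\[
J=\int_0^\infty\big(\log\E e^{-\eta_0s^{-\alpha}A_1}\big)_+\,ds\in(0,\infty),\qquad
\tau_\star=(1-\alpha)\Big(\frac{\alpha^\alpha}{2J^\alpha}\Big)^{1/(1-\alpha)},
\]
and let $\delta_T=\exp\{-\tau(\log T)^{1/(1-\alpha)}\}$. If $0<\tau<\tau_\star$, then $\PP(W\notin\cB)/\PP(Z\notin\cB)\to1$ uniformly over intervals with $\PP(Z\notin\cB)\ge\delta_T$. If $\tau>\tau_\star$, this ratio tends to infinity for the centered interval with $\PP(Z\notin\cB)=\delta_T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. To see why the range is so short without burn-in, note that a run of order $(\log T)^{1/(1-\alpha)}$ unfavorable early samples can push the iterates beyond $\sqrt T$. Averaging over $T$ steps does not hide an excursion of that size.

\subsection{Statistical inference}

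We apply the online covariance estimator of \cite{wu} to the samples after the burn-in. Let $\bar\theta_j=j^{-1}\sum_{t=n+1}^{n+j}\theta_t$ and $\hat\zeta_j=b_{n+j}-A_{n+j}\bar\theta_j$, and define
\[
\bar A=\frac1T\sum_{j=1}^TA_{n+j},\qquad
\hat\Gamma=\sum_{j=1}^T\frac{2j}{T(T+1)}\hat\zeta_j\hat\zeta_j^\top,\qquad
\hat\Lambda=\bar A^{-1}\hat\Gamma\bar A^{-\top}.
\]
If $\bar A$ or $\hat\Gamma$ is singular, set $\hat\Lambda=I$. For $\Sigma\succ0$, let $\cB_\delta(\Sigma)$ be the ellipsoid $\{y:y^\top\Sigma^{-1}y\le q\}$ with $\mathcal N(0,\Sigma)$-probability $1-\delta$. Alternatively, let it be the centered cube with that probability, which gives simultaneous intervals. The confidence region is $\mathcal C_\delta=\bar\theta_T+T^{-1/2}\cB_\delta(\hat\Lambda)$.

\begin{theorem}\label{thm:inf}
Take $\Lambda=\Ls$. If $\delta\in(0,1)$, $\varepsilon_T(\delta)\le1$ and $\ell_\delta\le c\,\omega_{n,T}$, then for either shape
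\[
\left|\frac{\PP(\theta^\star\notin\mathcal C_\delta)}{\delta}-1\right|\le C\varepsilon_T(\delta)+C\ell_\delta\sqrt{\frac{\log T}T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:inf}. For comparison, \cite[Theorem 3.4]{wu} gives miscoverage at most $\delta+O(T^{-1/3})$. The one-sided bootstrap intervals of \cite[Corollary 3.2]{b26} have miscoverage $\delta+O(\sqrt{\log T/T})$.

\section{Discussion}

Two mechanisms limit the Gaussian approximation of averaged TD learning. Skewness and the gap between $\LT$ and $\Ls$ determine its relative error, while early excursions determine where it breaks down. A short burn-in removes the second limitation.

The proof of Theorem~\ref{thm:main} uses only that $(A_t,b_t)$ are bounded and i.i.d., that $\Gamma\succ0$, and \eqref{eq:A}. When $-A$ is Hurwitz, a linear change of variables gives \eqref{eq:A} for some $\beta>0$. The theorem therefore also holds for bounded linear stochastic approximation. We leave open the dependence of the constants on $d$, the case of Markovian samples, and the exact threshold constant for $d>1$.

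\appendix
\section*{Supplementary Materials}

\section{Preliminaries}

\subsection{Martingale inequalities}

If $p\ge2$ and the random vectors $X,Y$ satisfy $\E[Y\mid X]=0$, then \cite{rx,hntw}
\begin{equation}\label{eq:smooth}
\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2 .
\end{equation}
In particular, martingale differences satisfy $\|\sum_td_t\|_{L^p}^2\le p\sum_t\|d_t\|_{L^p}^2$.

Suppose the differences $d_t$ are real and $|d_t|\le\sigma_t$ with $\sigma_t$ predictable. Hoeffding's lemma and then Cauchy--Schwarz give, for every event $G$,
\begin{equation}\label{eq:hoeff}
\E e^{\sum d_t-\frac12\sum\sigma_t^2}\le1,\qquad
\E\big[e^{\sum d_t}\one_G\big]\le\big(\E\big[e^{2\sum\sigma_t^2}\one_G\big]\big)^{1/2}.
\end{equation}

\subsection{Stepsizes, tilts and weights}

For $0\le s\le t$ let $g_{s,t}=\exp(-\beta\sum_{k=s+1}^t\eta_k)$.

\begin{lemma}\label{lem:step}
Fix $b>0$ and $\nu\ge0$. For $1\le s\le t$,
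\[
\frac{\eta_s}{\eta_t}\le Cg_{s,t}^{-b},\qquad
\sum_{k=1}^t\eta_k^{1+\nu}g_{k,t}^b\le C\eta_t^\nu,\qquad
\sum_{k\ge s}g_{s,k}^b\le\frac C{\eta_s},\qquad g_{0,t}^b\le C\eta_t^\nu .
\]
\end{lemma}
\begin{proof}
Summing $\log(\eta_{k-1}/\eta_k)=o(\eta_k)$ gives the first bound for every $b$. Its case $s=1$ implies the last bound. Since $\eta_k\le C(1-e^{-b\beta\eta_k})$, telescoping shows that $\sum_{k\le t}\eta_kg_{k,t}^b$ and $\sum_{k\ge s}\eta_kg_{s,k}^b$ are bounded, again for every $b$. Combining these with the first bound, taken with a smaller exponent, gives the other two.
\end{proof}

Let $\psi(q)=\log\E e^{\ip q{\zeta_1}}$. For $0\le\rho\le T^{-1/4}$, a \emph{$\rho$-tilt} is a measure $\Q$ of the form
\[
\frac{d\Q}{d\PP}=\prod_{t=1}^He^{\ip{q_t}{\zeta_t}-\psi(q_t)},\qquad q_t\text{ deterministic},\quad\|q_t\|\le\rho .
\]
The samples remain independent under $\Q$, and $\PP$ is itself a $\rho$-tilt. Our restriction on $n$ gives $H\le2T$ and $\rho^2\le C\eta_{n+1}$. By boundedness,
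\begin{equation}\label{eq:tiltmom}
B_t:=\EQ A_t=A+O(\rho),\qquad\EQ\zeta_t=\Gamma q_t+O(\|q_t\|^2),\qquad\operatorname{Cov}_\Q\zeta_t=\Gamma+O(\rho).
\end{equation}
Hence $v^\top B_tv\ge2\beta\|v\|^2$ and $\|I-\eta_tB_t\|^2\le1-4\beta\eta_t+4\eta_t^2$. In particular $\|I-\eta_tB_t\|\le e^{-\beta\eta_t}$ once $\eta_t\le\beta/2$. Define
\[
G_{s,t}=(I-\eta_tB_t)\cdots(I-\eta_{s+1}B_{s+1}),\qquad P_t=\sum_{j=\max(t,n+1)}^HG_{t,j},\qquad Q_t=\eta_tP_t,
\]
so that $\|G_{s,t}\|\le Cg_{s,t}$. A superscript $0$ refers to $\Q=\PP$. With $U_t=A_t-B_t$, the TD update reads
\[
\Delta_t=(I-\eta_tB_t)\Delta_{t-1}+\eta_t(\zeta_t-U_t\Delta_{t-1}).
\]
Iterating and summing gives the pathwise identity
\begin{equation}\label{eq:dec}
\sqrt T\,W=P_0\Delta_0+\sum_{t=1}^HQ_t(\zeta_t-U_t\Delta_{t-1}).
\end{equation}
For $t\le n$ we have $P_t=P_nG_{t,n}$. So $P_0\Delta_0$ and the terms with $t\le n$ add up to $P_n\Delta_n$.

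\begin{lemma}\label{lem:Q}
For every $\rho$-tilt:
\begin{enumerate}
\item[(i)] $\|Q_t\|\le C\min\{1,\eta_t(H-t+1)\}$, $\|P_0\|\le C$, and $\|P_n\|+\sum_{t\le n}\|Q_t\|^2\le C/\eta_{n+1}$.
\item[(ii)] $\|Q_t-Q_t^0\|\le C\rho$.
\item[(iii)] $Q_t^0=A^{-1}(I-G^0_{t,H+1})+O(t^{\alpha-1})$ for $n<t\le H$, and $\|\LT-\Ls\|\le CT^{\alpha-1}$.
\item[(iv)] For $H-T/2<t\le H$, the least singular value of $Q_t$ is at least $c\min\{1,\eta_H(H-t+1)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:step}, using $Q_t=\eta_tP_nG_{t,n}$ for $t\le n$.

For (ii), the matrix $G_{t,j}-G_{t,j}^0=\sum_{k=t+1}^j\eta_kG_{k,j}(A-B_k)G^0_{t,k-1}$ has norm at most $C\rho g_{t,j}\sum_{k=t+1}^j\eta_k\le C\rho g_{t,j}^{1/2}$. Now sum over $j$.

Part (iii) is the computation of \cite{wu}. Telescoping gives $\sum_{j=t}^H\eta_{j+1}AG^0_{t,j}=I-G^0_{t,H+1}$, so the error term equals $\sum_{j=t}^H(\eta_t-\eta_{j+1})G^0_{t,j}$. We have
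\[
0\le\eta_t-\eta_{j+1}\le\frac{\eta_t(j+1-t)}t\le\frac{\eta_t}{t\eta_j}\sum_{k=t}^j\eta_k\le\frac Ct\,g_{t,j}^{-1/2}.
\]
The error term is therefore $O(1/(t\eta_t))$. Together with (i), this gives
\[
T\|\LT-\Ls\|\le C/\eta_{n+1}+C\sum_{t\le H}(t^{\alpha-1}+g_{t,H})\le CT^\alpha .
\]

In (iv), $\eta_t$ is comparable to $\eta_H$. If $\eta_t(H-t+1)\le1/5$, then $\|G_{t,j}-I\|\le e^{2/5}-1<1/2$ for $t\le j\le H$, which suffices. Otherwise $\|G^0_{t,H+1}\|\le g_{t,H+1}\le1-c$, and the claim follows from (ii) and (iii).
\end{proof}

\subsection{Moments of the iterates}

Let $m_t=\EQ\Delta_t$, $Y_t=\Delta_t-m_t$ and $\xi_t=\zeta_t-\EQ\zeta_t-U_tm_{t-1}$. Each $\xi_t$ is a $\Q$-centered function of $X_t$, and
\begin{equation}\label{eq:Y}
Y_t=(I-\eta_tB_t)Y_{t-1}+\eta_t(\xi_t-U_tY_{t-1}),\qquad Y_0=0 .
\end{equation}

\begin{lemma}\label{lem:mom}
For every $\rho$-tilt, with norms taken under $\Q$:
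\begin{enumerate}
\item[(i)] $\|m_t\|\le C(g_{0,t}+\rho)$, and $\|\Delta_t\|\le Ce^{Ct^{1-\alpha}}$ surely.
\item[(ii)] $\|Y_t\|_{L^p}\le C\sqrt{p\eta_t}$ for $2\le p\le ct^\alpha$, with $c,C$ independent of $p$.
\item[(iii)] For each integer $r\ge0$ there is $Y_t^{[r]}$, a finite sum of functions of at most $r$ of $X_1,\dots,X_t$ each, such that $\|Y_t-Y_t^{[r]}\|_{L^p}\le C_{r,p}\eta_t^{(r+1)/2}$ for all $p\ge2$. Here $Y_t^{[0]}=0$.
\item[(iv)] The variable $\Xi=\min\{1,\|\Delta_n\|^2\}/\eta_{n+1}$ satisfies $\EQ e^{c\Xi}\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use $m_t=G_{0,t}\Delta_0+\sum_{s\le t}\eta_sG_{s,t}\EQ\zeta_s$ and $1+\|\Delta_t\|\le(1+C\eta_t)(1+\|\Delta_{t-1}\|)$. In particular, the $\xi_t$ are uniformly bounded.

(ii) By \eqref{eq:smooth} and \eqref{eq:Y}, $u_s=\|Y_s\|_{L^p}^2$ satisfies
\[
u_s\le(1-4\beta\eta_s+C_1p\eta_s^2)u_{s-1}+C_1p\eta_s^2 .
\]
By the sure bound in (i), we can fix $\epsilon>0$ so small that $s_0=\lfloor\epsilon t\rfloor$ satisfies $g_{s_0,t}u_{s_0}\le Ce^{-ct^{1-\alpha}}$ for all $t$ and $p$. If $p/t^\alpha$ is below a small constant, then $C_1p\eta_s\le3\beta$ for all $s>s_0$. Hence $u_t\le g_{s_0,t}u_{s_0}+C_1p\sum_{s\le t}\eta_s^2g_{s,t}\le Cp\eta_t$.

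(iii) The case $r=0$ follows from (ii), and from (i) for the finitely many $t$ with $ct^\alpha<p$. For $r\ge1$ put $Y_t^{[r]}=\sum_{s\le t}\eta_sG_{s,t}(\xi_s-U_sY_{s-1}^{[r-1]})$. Then
\[
Y_t-Y_t^{[r]}=-\sum_{s\le t}\eta_sG_{s,t}U_s\big(Y_{s-1}-Y_{s-1}^{[r-1]}\big)
\]
is a sum of martingale differences. By induction, its squared $L^p$ norm is at most a constant times $\sum_s\eta_s^{2+r}g_{s,t}^2\le C\eta_t^{r+1}$.

(iv) By (i), $\|m_n\|^2\le C\eta_{n+1}$. So (ii) gives $\|\sqrt\Xi\|_{L^p}\le C\sqrt p$ for $2\le p\le cn^\alpha$. For all other $p\ge2$ the same bound holds because $\Xi\le1/\eta_{n+1}\le Cp$. Now expand the exponential.
\end{proof}

\begin{lemma}\label{lem:exc}
For all $R\ge C$ and all integers $k\ge0$,
\[
\mathsf p_k(R)\le\exp\big\{-c\big(k^\alpha\log R+(\log R)^{1/(1-\alpha)}\big)\big\}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mom}(i), only times $t\ge t_*=\max\{k,c(\log R)^{1/(1-\alpha)}\}$ contribute. For these, part (ii) with $p=ct^\alpha\ge2$ gives $\|\Delta_t\|_{L^p}\le C$, and so $\PP(\|\Delta_t\|>R)\le(C/R)^{ct^\alpha}$. For large $R$, the sum over $t\ge t_*$ is at most $R^{-ct_*^\alpha/4}$.
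\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

We need two further lemmas, proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:exp}
Let $\mathcal E=\sum_{t=n}^{H-1}\|\Delta_t\|^2$ and fix $b>0$. There are $c_b,C_b>0$ such that, for every $\rho$-tilt and every $R\ge1$ with $\rho R\le c_b$,
\[
\EQ\big[\exp\{b\rho^2\mathcal E+b\rho\|\Delta_n\|/\eta_{n+1}\}\one_\cG\big]\le C_b .
\]
\end{lemma}

Given a set $\cI$ of times, say that $F$ has \emph{$\cI$-degree at most $r$} if it is a finite sum of bounded complex functions, each depending on at most $r$ of the samples $(X_t)_{t\in\cI}$ and arbitrarily on the samples outside $\cI$.

\begin{lemma}\label{lem:decay}
Let the samples be independent. For $t\in\cI$ let $V_t$ be a real function of $X_t$ with $|V_t|\le1$. If $F$ has $\cI$-degree at most $r$, then
\[
\big|\E\big[Fe^{i\sum_{t\in\cI}V_t}\big]\big|\le2^{r/2}\|F\|_{L^2}\exp\Big(-\frac18\sum_{t\in\cI}\operatorname{Var}V_t\Big).
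\]
\end{lemma}

\paragraph{Step 1: choosing the tilt.}
Put $x=1+\|y\|$, $w=\LT^{-1}y$, $z=w/\sqrt T$ and $\rho=C_0x/\sqrt T$, where $C_0$ is a large constant. Since $x\le MT^{1/6}$, we have $\rho\le T^{-1/4}$. The matrix $Q_t$ depends only on $q_{t+1},\dots,q_H$, so we may define
\[
q_t=Q_t^\top z\qquad\text{successively for }t=H,H-1,\dots,1 .
\]
The bound $\|Q_t\|\le C$ uses only $\|B_s\|\le2$ and $v^\top B_sv\ge2\beta\|v\|^2$ for $s>t$, and its constant does not depend on $C_0$. Backward induction therefore gives $\|q_t\|\le\rho$. Let $\Q$ be this tilt. All $L^p$ norms in this proof are under $\Q$.

By \eqref{eq:dec}, $e^{\ip wW}d\PP=e^{K+N}d\Q$, where
\[
K=\ip z{P_0\Delta_0}+\sum_t\psi(q_t),\qquad N=-\sum_t\ip{q_t}{U_t\Delta_{t-1}} .
\]
Lemma~\ref{lem:Q}(ii) gives $q_t=Q_t^{0\top}z+O(\rho^2)$. Also $\psi(q)=q^\top\Gamma q/2+O(\|q\|^3)$. Together with \eqref{eq:tiltmom} and \eqref{eq:dec}, this yields
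\begin{equation}\label{eq:K}
K=\tfrac12w^\top\LT w+O(x^3/\sqrt T),\qquad\EQ W=y+O(x^2/\sqrt T).
\end{equation}
Completing the square in $\varphi_{h^2I}$ gives
\begin{equation}\label{eq:f}
f(y)=e^{K-\ip wy+h^2\|w\|^2/2}\,\tilde f,\qquad
\tilde f:=\EQ\big[e^N\one_\cG\,\varphi_{h^2I}(y-h^2w-W)\big].
\end{equation}
The exponent equals $-y^\top\LT^{-1}y/2+O(x^3/\sqrt T)$, and $x^3/\sqrt T\le M^3$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\tilde f=\varphi_{\LT}(0)+O(x^2/\sqrt T).
\end{equation}

\paragraph{Step 2: an exponential moment of $N$.}
By the observation after \eqref{eq:dec}, the terms of $N$ with $t\le n$ sum to $\ip z{P_n\Delta_n-P_0\Delta_0}-\sum_{t\le n}\ip{q_t}{\zeta_t}$. Hence
\[
|N|\le C+\frac{C\rho\|\Delta_n\|}{\eta_{n+1}}+\Big|\sum_{t\le n}\ip{q_t}{\zeta_t}\Big|+\Big|\sum_{t>n}\ip{q_t}{U_t\Delta_{t-1}}\Big| .
\]
Choose the constant $c$ in the theorem so that $\rho R\le C_0c$ is small. We claim that each of the three random terms $F$ on the right satisfies $\EQ[e^{6F}\one_\cG]\le C$. For the first, this is Lemma~\ref{lem:exp}. For the second, use \eqref{eq:hoeff} after centering: the sums of the absolute means and of the squared ranges are both $O(\sum_{t\le n}\|q_t\|^2)=O(\rho^2/\eta_{n+1})=O(1)$. For the third, use \eqref{eq:hoeff} with $\sigma_t=24\rho\|\Delta_{t-1}\|$, followed by Lemma~\ref{lem:exp}. H\"older's inequality gives
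\begin{equation}\label{eq:expN}
\EQ\big[e^{2|N|}\one_\cG\big]\le C .
\end{equation}
Moreover, $\sup_t\|\Delta_t\|_{L^p}\le C_p$ and $R\ge T^{1/4}$, so $\Q(\cG^c)\le C_pT^{1-p/4}$ for every $p\ge2$.

\paragraph{Step 3: Fourier inversion.}
Write $W=\EQ W+L+D$, where $L=\sum_tL_t$, $D=\sum_tD_t$ and
\[
L_t=T^{-1/2}Q_t\xi_t,\qquad D_t=-T^{-1/2}Q_tU_tY_{t-1}.
\]
Then $N=\ip wD+N_1$ with $N_1=-\sum_t\ip{q_t}{U_tm_{t-1}}$. By \eqref{eq:smooth}, Lemma~\ref{lem:mom} and $\alpha\ge1/2$,
\begin{equation}\label{eq:sizes}
\|D\|_{L^p}\le C_pT^{-1/4},\qquad\|N_1\|_{L^p}\le C_px^2T^{-1/2},\qquad\|N\|_{L^p}\le C_pxT^{-1/4}.
\end{equation}
Also $\operatorname{Cov}_\Q\xi_t=\Gamma+O(\rho+g_{0,t-1})$, so $\operatorname{Cov}_\Q L=\LT+O(\rho)$. With $\Phi(u)=\EQ[e^{N+i\ip u{L+D}}\one_\cG]$, inversion gives
\[
\tilde f=(2\pi)^{-d}\int e^{-h^2\|u\|^2/2+i\ip u{\EQ W-y+h^2w}}\,\Phi(u)\,du .
\]
If $\Phi(u)$ is replaced by $e^{-u^\top\LT u/2}$, this expression becomes $\varphi_{\LT}(0)+O(x^2/\sqrt T)$, by \eqref{eq:K} and $h^2\le1/T$.

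Put $u_*=T^{1/2+\alpha-\kappa}$. Since $|\Phi|\le C$ and $hu_*\ge T^\kappa$, the region $\|u\|>u_*$ contributes $O(1/T)$ to either integral. It remains to show that
\begin{equation}\label{eq:L1}
\int_{\|u\|\le u_*}\big|\Phi(u)-e^{-u^\top\LT u/2}\big|\,du\le Cx^2/\sqrt T .
\end{equation}
As $u_*\le T^2$, pointwise errors of order $\iota:=T^{-2d-1}$ are harmless.

\paragraph{Step 4: expansion on a final block.}
For $1\le k\le T/2$ let
\[
\cI=\{H-k+1,\dots,H\},\qquad v_k=\frac kT\min\{1,k\eta_H\}^2,\qquad D_\cI=\sum_{t\in\cI}D_t .
\]
Lemma~\ref{lem:Q}(i),(iv) and Lemma~\ref{lem:mom}(iii) give
\begin{equation}\label{eq:block}
\max_{t\in\cI}\|L_t\|^2\le\frac{Cv_k}k,\qquad
\sum_{t\in\cI}\operatorname{Cov}_\Q L_t\succeq cv_kI,\qquad
\|D_\cI\|_{L^p}\le C_p\sqrt{v_k}\,T^{-1/4}.
\end{equation}
Let $D'$ be either $D$ or $D_\cI$, and set $V=N+i\ip u{D'}$ and $\Theta=e^{i\ip u{D-D'}}$. The factor $\Theta$ does not depend on the samples in $\cI$. Suppose that $\|u\|\le u_*$ and
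\begin{equation}\label{eq:cond}
\max_{t\in\cI}|\ip u{L_t}|\le1,\qquad\|V\|_{L^p}\le C_pT^{-1/12}\ \text{ for all }p\ge2 .
\end{equation}
With $j_0=12(2d+1)$ and $\Phi_j(u)=\EQ[e^{i\ip uL}\Theta V^j]$, we claim that
\begin{equation}\label{eq:taylor}
\Phi(u)=\sum_{j<j_0}\frac{\Phi_j(u)}{j!}+O(\iota),\qquad
|\Phi_j(u)|\le C\|V^j\|_{L^2}e^{-cv_k\|u\|^2}+C\iota\quad(j<j_0).
\end{equation}

For the first claim, the Taylor remainder of $e^V$ is at most $|V|^{j_0}e^{|N|}$. Its expectation on $\cG$ is $O(\iota)$ by Cauchy--Schwarz, \eqref{eq:expN} and \eqref{eq:cond}. Removing $\one_\cG$ from the polynomial terms costs at most $C\Q(\cG^c)^{1/2}=O(\iota)$.

For the second claim, write $V=N_1+\ip wD+i\ip u{D'}$. Obtain $\tilde V$ by replacing $Y_{t-1}$ with $Y_{t-1}^{[r]}$ in each $D_t$ with $t\in\cI$. The remaining $D_t$ do not involve the samples in $\cI$, so $\tilde V$ has $\cI$-degree at most $r+1$. By Lemma~\ref{lem:mom}(iii),
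\[
\|V-\tilde V\|_{L^p}\le C_{r,p}(x+\|u\|)T^{-(r+1)/4}.
\]
For a large fixed $r$, H\"older's inequality gives $\|V^j-\tilde V^j\|_{L^2}\le C\iota$ for all $j<j_0$. The function $F=\Theta\tilde V^j\prod_{t\notin\cI}e^{i\ip u{L_t}}$ has $\cI$-degree at most $j(r+1)$. Lemma~\ref{lem:decay} and \eqref{eq:block} now give the claim.

\paragraph{Step 5: frequencies $\|u\|\le T^{1/6}$.}
Take $k=\lfloor T/2\rfloor$ and $D'=D$. Then $v_k\ge1/3$, $\Theta=1$ and $\|V\|_{L^p}\le C_p(x+\|u\|)T^{-1/4}$, and \eqref{eq:cond} holds. For $2\le j<j_0$, \eqref{eq:taylor} gives
\[
|\Phi_j(u)|\le C(x+\|u\|)^2T^{-1/2}e^{-c\|u\|^2}+C\iota .
\]
For $j=0$, the $L_t$ are independent, centered and $O(T^{-1/2})$. Hence
\[
\Phi_0(u)=\exp\Big\{-\tfrac12u^\top\LT u+O\big((x\|u\|^2+\|u\|^3)/\sqrt T\big)\Big\},
\]
and the error in this exponent is at most $CT^{-1/3}\|u\|^2$.

The term $j=1$ requires cancellation. Define $\hat\E F=\EQ[Fe^{i\ip uL}]/\Phi_0(u)$. This is integration against a product of complex measures of total mass one, so it factorizes over functions of disjoint sets of samples. Since $U_t$ and $\xi_t$ are bounded and $\Q$-centered, $\hat\E U_t$ and $\hat\E\xi_t$ are $O(\|u\|/\sqrt T)$. By \eqref{eq:Y},
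\[
\hat\E Y_t=\big(I-\eta_t(B_t+\hat\E U_t)\big)\hat\E Y_{t-1}+\eta_t\hat\E\xi_t .
\]
Because $\hat\E U_t=O(T^{-1/3})$, the product of these matrices over $(s,t]$ has norm at most $Cg_{s,t}^{1/2}$. Thus $\|\hat\E Y_t\|\le C\|u\|/\sqrt T$, and
\[
\|\hat\E D\|\le T^{-1/2}\sum_t\|Q_t\|\,\|\hat\E U_t\|\,\|\hat\E Y_{t-1}\|\le C\|u\|^2/\sqrt T .
\]
Similarly, $|\hat\E N_1|\le\sum_t\rho\,\|\hat\E U_t\|\,\|m_{t-1}\|\le Cx^2\|u\|/\sqrt T$. Since $\Phi_1=\Phi_0\,\hat\E V$, adding all the terms gives
\[
\big|\Phi(u)-e^{-u^\top\LT u/2}\big|\le Cx^2T^{-1/2}(1+\|u\|)^3e^{-c\|u\|^2}+C\iota .
\]

\paragraph{Step 6: frequencies $T^{1/6}<\|u\|\le u_*$.}
Take $D'=D_\cI$, where $k$ is the smallest integer with $v_k\|u\|^2\ge T^{\kappa/2}$. Such a $k\le T/2$ exists because $v_{\lfloor T/2\rfloor}\ge1/3$. We have
\[
T^{\kappa/2}\le v_k\|u\|^2\le k^3\eta_H^2u_*^2/T\le Ck^3T^{-2\kappa},
\]
so $k\ge cT^{5\kappa/6}>1$. By minimality and $v_k\le8v_{k-1}$, we get $v_k\|u\|^2\le8T^{\kappa/2}$. Now \eqref{eq:block} gives
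\[
\max_{t\in\cI}|\ip u{L_t}|^2\le CT^{-\kappa/3},\qquad\|\ip u{D_\cI}\|_{L^p}\le C_pT^{(\kappa-1)/4}.
\]
Together with \eqref{eq:sizes}, this verifies \eqref{eq:cond}. So \eqref{eq:taylor} yields $|\Phi(u)|\le Ce^{-cT^{\kappa/2}}+C\iota=O(\iota)$. The Gaussian term is also $O(\iota)$ in this region. Steps 5 and 6 prove \eqref{eq:L1}, and hence the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the far tail.}
For $y$ in the range of Theorem~\ref{thm:local}, \eqref{eq:K} and \eqref{eq:expN} give $\E[e^{\ip wW}\one_\cG]\le Ce^{w^\top\LT w/2}$. Apply Chernoff's bound in both directions along an orthonormal eigenbasis of $\LT$. With $c_1=1/(4d\|\Ls\|)$, which does not depend on $M$, we obtain
\begin{equation}\label{eq:tail}
\PP(\|W\|>s,\ \cG)+\PP(\|Z\|>s)\le Ce^{-c_1s^2}\qquad\text{for }1\le1+s\le\min\{MT^{1/6},c\sqrt T/R\}.
\end{equation}
Write $\varepsilon=\varepsilon_T(\delta)$ and $\bar x=2\sqrt{\log(T/\delta)/c_1}$. Since $\varepsilon\le1$, we have $\ell_\delta\le T^{1/3}$, so $1+\bar x\le MT^{1/6}$ for a constant $M$. Apply Theorem~\ref{thm:local} with this $M$ and
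\[
\kappa=1/8,\qquad h=T^{-3/4},\qquad R=c\sqrt T/(1+\bar x)\ge T^{1/4}.
\]
Let $W'=W+hZ'$, where $Z'$ is an independent standard Gaussian vector. Then
\begin{equation}\label{eq:jitter}
\PP(\|W'-W\|>T^{-1/2})\le Ce^{-c\sqrt T}\le\delta/T .
\end{equation}
By \eqref{eq:tail} at $s=\bar x/2$, both $\PP(\|W'\|>\bar x,\ \cG)$ and $\PP(\|Z\|>\bar x/2)$ are at most $C\delta/T$.

\paragraph{Step 2: integrating the density.}
Let $E$ be a Borel set with $\PP(Z\in E)=O(\delta)$. H\"older's inequality with exponent $1+\ell_\delta$ gives
\begin{equation}\label{eq:holder}
\E\big[(1+\|Z\|)^j\one\{Z\in E\}\big]\le C\ell_\delta^{j/2}\delta,\qquad j=2,3 .
\end{equation}
We have $\log(\varphi_{\LT}/\varphi_\Lambda)(y)=O((1+\|y\|)^2\|\LT-\Lambda\|)$. This is bounded on $\|y\|\le\bar x$, by Lemma~\ref{lem:Q}(iii) and $\varepsilon\le1$. On that ball, Theorem~\ref{thm:local} therefore gives
\[
|f(y)-\varphi_\Lambda(y)|\le C\big\{(1+\|y\|)^3T^{-1/2}+(1+\|y\|)^2\|\LT-\Lambda\|\big\}\varphi_\Lambda(y).
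\]
Integrating over $E$, and using Step 1 outside the ball, we obtain
\begin{equation}\label{eq:borel}
|\PP(W'\in E,\ \cG)-\PP(Z\in E)|\le C\varepsilon\delta .
\end{equation}
Next let $0\le s=O(\sqrt{\log(T/\delta)/T})$. The density of $Z/(1\pm s)$ is $\varphi_\Lambda(y)\exp\{O(s(1+\|y\|)^2)\}$, and $s\bar x^2=O(1)$. The same integration gives
\begin{equation}\label{eq:dilate}
|\PP(Z\notin(1\pm s)\cB)-\PP(Z\notin\cB)|\le C(s\ell_\delta+1/T)\delta .
\end{equation}

\paragraph{Step 3: removing the smoothing.}
Let $s=T^{-1/2}$ and let $\mathbb B$ be the closed unit ball. We construct Borel sets $\cB^\pm$ with
\[
\cB^-+s\mathbb B\subseteq\cB,\qquad\cB+s\mathbb B\subseteq\cB^+,\qquad|\PP(Z\notin\cB^\pm)-\PP(Z\notin\cB)|\le C\varepsilon\delta .
\]
If $\mathbb B\subseteq\cB$, take $\cB^\pm=(1\pm s)\cB$. Convexity gives the inclusions, and \eqref{eq:dilate} gives the estimate.

Otherwise, $\cB$ is disjoint from an open half-space at distance at most one from the origin, so $\delta\ge c$. In this case add to $\cB$, or remove from it, the closed $s$-neighborhood of its boundary. This neighborhood has Gaussian measure at most $Cs\le C\varepsilon\delta$, because the Gaussian surface area of convex sets in $\mathbb R^d$ is uniformly bounded \cite{ball}.

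In both cases, \eqref{eq:jitter} gives
\[
\PP(W'\notin\cB^+,\ \cG)-\delta/T\le\PP(W\notin\cB,\ \cG)\le\PP(W'\notin\cB^-,\ \cG)+\delta/T .
\]
Now \eqref{eq:borel} and $\PP(\cG^c)\le\mathsf p_n(R)$ prove \eqref{eq:main}.

Finally, Lemma~\ref{lem:exc} gives $\mathsf p_n(T^{1/4})\le e^{-c_2\omega_{n,T}}$ for some $c_2>0$. Since $\log T=o(\omega_{n,T})$, this is at most $\delta/T$ when $\ell_\delta\le c_2\omega_{n,T}/2$. The radius in \eqref{eq:main} exceeds $T^{1/4}$, so \eqref{eq:ratio} follows.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Part (a).}
Take one state with $\phi=1$, and two actions with rewards $1$ and $0$, chosen with probabilities $1/4$ and $3/4$. Then $A_t=A=1-\gamma$, so $Q_t=Q_t^0$ under every tilt. Also $\E\zeta_1^3>0$, and $T^{-1}\sum_tQ_t^3\to A^{-3}$ by Lemma~\ref{lem:Q}(iii). Use the parameters of Appendix~\ref{app:main} and expand $\psi$ to third order in $K$. For $1\le y\le\bar x$, \eqref{eq:f} and \eqref{eq:goal} give
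\[
\log(f/\varphi_{\LT})(y)\ge(cy^3-Cy^2)/\sqrt T .
\]
Here the fourth-order term $O(y^4/T)$ has been absorbed in $Cy^2/\sqrt T$.

Telescoping gives $\sum_tQ_t=A^{-1}\sum_{j=1}^T(1-G_{0,j})=T/A+O(1)$. Hence
\[
\LT-\Ls=\frac\Gamma T\sum_t(Q_t-1/A)^2+O(1/T)\ge cT^{\alpha-1},
\]
because $|Q_t|\le1/(2A)$ for the last $cT^\alpha$ indices, by Lemma~\ref{lem:Q}(i). Therefore $\log(\varphi_{\LT}/\varphi_{\Ls})(y)\ge(cy^2-C)T^{\alpha-1}$.

Define $y_\delta$ by $\PP(Z>y_\delta)=\delta$. If $\delta_0$ is small, then $y_\delta\ge c\sqrt{\ell_\delta}$ is large, and the bounds above give $f\ge(1+c\varepsilon)\varphi_\Lambda$ on $[y_\delta,\bar x]$. Integrate over $[(1+T^{-1/2})y_\delta,\bar x]$ and use \eqref{eq:tail}, \eqref{eq:jitter} and \eqref{eq:dilate}:
\[
\PP(W>y_\delta)\ge(1+c\varepsilon)\delta-C\ell_\delta T^{-1/2}\delta .
\]
Since $\ell_\delta T^{-1/2}\le\varepsilon/\sqrt{\ell_{\delta_0}}$, decreasing $\delta_0$ completes the proof.

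\paragraph{Part (b).}
Work with $\Q=\PP$. Put $S=\sqrt TW$, $M_t=\E[S\mid\cF_t]$, $e_t=\zeta_t-U_t\Delta_{t-1}$ and $H'=n+\lfloor T/2\rfloor$. By \eqref{eq:dec}, $M_n=P_n\Delta_n$ and $M_t-M_{t-1}=Q_te_t$.

By Lemma~\ref{lem:Q}(iii), there is a large constant $t_0$ such that $\|Q_t^{-1}\|\le C$ for $\max(n,t_0)<t\le H'$. If $n\ge t_0$, then $P_n=\eta_{n+1}^{-1}Q_{n+1}(I-\eta_{n+1}A)$ also has a bounded inverse. For $t\le t_0$, both $e_t$ and $\Delta_t$ are bounded. Since $\Delta_t=G_{n,t}\Delta_n+\sum_{s=n+1}^t\eta_sG_{s,t}e_s$, we conclude that
\[
\|\Delta_t\|\le C_2\Big(1+\max_{n\le s\le t}\|M_s\|\Big),\qquad n\le t\le H' .
\]
Let $\sigma$ be the first $t\ge n$ with $\|M_t\|>2x\sqrt T$. The last display and Lemma~\ref{lem:exc} give
\[
\PP(\sigma\le H')\ge\mathsf p_n(3C_2x\sqrt T)-\mathsf p_{H'}(3C_2x\sqrt T)\ge\mathsf p_n(3C_2x\sqrt T)-e^{-T^\alpha}.
\]
On $\{\sigma\le H'\}$ we have $\|\Delta_\sigma\|\le C\|M_\sigma\|$. Iterating
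\[
\E[\|\Delta_t\|^2\mid\cF_{t-1}]\le(1-4\beta\eta_t+C\eta_t^2)\|\Delta_{t-1}\|^2+C\eta_t^2
\]
shows that $\E[\|\Delta_t\|^2\mid\cF_\sigma]\le C\|M_\sigma\|^2$ for $t\ge\sigma$. Orthogonality of martingale increments then gives $\E[\|S\|^2\mid\cF_\sigma]\le CT\|M_\sigma\|^2$, while Jensen's inequality gives $\E[\|S\|\mid\cF_\sigma]\ge\|M_\sigma\|$. By the Paley--Zygmund inequality, $\PP(\|S\|>x\sqrt T\mid\cF_\sigma)\ge c/T$ on $\{\sigma\le H'\}$. This proves (b).

\paragraph{Part (c).}
Let $(s,a,s')$ be expanding. Put
\[
v=\phi(s)-\gamma\phi(s'),\qquad\lambda=-\ip v{\phi(s)}>0,\qquad F_t=\ip v{\theta_t}-r(s,a).
\]
If $X_t=(s,a,s')$, then $F_t=(1+\lambda\eta_t)F_{t-1}$. Since $\Gamma\succ0$ and $\Delta_t\to0$ in $L^2$, there is $t_0$ such that
\begin{equation}\label{eq:var}
\operatorname{Var}F_m\ge\eta_m^2\,\E\operatorname{Var}\big(\ip v{\zeta_m-A_m\Delta_{m-1}}\mid\cF_{m-1}\big)\ge c\eta_m^2\qquad(m\ge t_0).
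\end{equation}
Take $m=\max(n,t_0)$. As $\E F_m^4\le C$, the Paley--Zygmund inequality gives $\PP(|F_m|\ge c/T)\ge cT^{-4}$.

Let $k=\lceil C_3\omega_{n,T}\rceil$ with $C_3\ge1$. Then
\[
\sum_{t=m+1}^{m+k}\eta_t\ge\frac{\eta_0}2\min\{km^{-\alpha},k^{1-\alpha}\}\ge cC_3^{1-\alpha}\log T .
\]
For a large constant $C_3$, therefore, $k$ consecutive occurrences of $(s,a,s')$ turn $|F_m|\ge c/T$ into $|F_{m+k}|\ge T^3$. This run is independent of $\cF_m$ and has probability at least $e^{-Ck}$. Hence $\mathsf p_n(T^2)\ge e^{-C\omega_{n,T}}$.

By assumption $\omega_{n,T}=O(T^{2/5})=o(T^\alpha)$. Part (b) with $x=T$ thus gives $\PP(\|W\|>T)\ge e^{-C_4\omega_{n,T}}$. The ball $\cB$ has radius $O(\sqrt{\ell_\delta})<T$, and $e^{-C_4\omega_{n,T}}\ge\sqrt\delta$ once $\log(1/\delta)\ge2C_4\omega_{n,T}$.

\paragraph{Part (d).}
Let $\mathcal L(u)=\log\E e^{-uA_1}$ for $u\ge0$. This function is convex, with $\mathcal L(0)=0$, $\mathcal L'(0)<0$ and $\mathcal L(u)\le2u$. It tends to infinity because $\PP(A_1<0)>0$. So $\mathcal L_+$ is nondecreasing, vanishes near zero, and is eventually positive. It follows that $0<J<\infty$. Comparison with the integral gives
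\[
\sum_{k\ge1}\mathcal L(p\eta_k)_+=Jp^{1/\alpha}+O(p).
\]
Let $M_*=1+\sup_t|\Delta_t|$. We claim that
\begin{equation}\label{eq:Mp}
\log\E M_*^p=Jp^{1/\alpha}+O(p\log p)\qquad(p\to\infty).
\end{equation}
Enlarge $t_0$ so that $\eta_k\le1/4$ for $k>t_0$. For these $k$,
\[
\mathcal L(p\eta_k)-Cp\eta_k^2\le\log\E|1-\eta_kA_k|^p\le\mathcal L(p\eta_k).
\]

For the upper bound, unroll $\Delta_t=(1-\eta_tA_t)\Delta_{t-1}+\eta_t\zeta_t$. Minkowski's inequality and independence give $\E|\Delta_t|^p\le(C(t+1))^pe^{Jp^{1/\alpha}}$, which we use for $t\le Cp^{1/\alpha}$. For larger $t$, Lemma~\ref{lem:mom} with $\rho=0$ gives $\E|\Delta_t|^p\le(Cp\eta_t)^{p/2}$. Summing over $t$ proves the upper bound in \eqref{eq:Mp}.

For the lower bound, let $\Delta_t'$ be obtained by resampling $X_1,\dots,X_{t_0}$ independently. Then
\[
\Delta_t-\Delta_t'=(\Delta_{t_0}-\Delta_{t_0}')\prod_{k=t_0+1}^t(1-\eta_kA_k),
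\]
and the first factor has positive variance by \eqref{eq:var}. Hence $\E|\Delta_t|^p\ge c^p\prod_{k=t_0+1}^t\E|1-\eta_kA_k|^p$. Choose $t$ to be the last index with $\mathcal L(p\eta_t)>0$. Then $t=O(p^{1/\alpha})$ and $\sum_{k\le t}\eta_k^2=O(\log p)$, which completes the proof of \eqref{eq:Mp}.

Consequently, for every real $\lambda$,
\[
\lim_{u\to\infty}u^{-1/(1-\alpha)}\log\E\exp\big(\lambda u^{\alpha/(1-\alpha)}\log M_*\big)=J\lambda_+^{1/\alpha}.
\]
For $\lambda\le0$ this holds because $1\le M_*<\infty$ almost surely. The limit is finite and differentiable everywhere. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz}, $u^{-1}\log M_*$ satisfies a large deviation principle with speed $u^{1/(1-\alpha)}$, whose rate function is the Legendre transform of this limit. That function is continuous and increasing on $[0,\infty)$, and equals $(1-\alpha)(\alpha/J)^{\alpha/(1-\alpha)}$ at $1$. Thus, whenever $R=T^{1/2+o(1)}$,
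\[
\mathsf p_0(R)=\exp\big\{-(\tau_\star+o(1))(\log T)^{1/(1-\alpha)}\big\}.
\]
For $\tau<\tau_\star$, insert this in \eqref{eq:main} with $\delta=\PP(Z\notin\cB)\ge\delta_T$. For $\tau>\tau_\star$, insert it in part (b), taking $x$ to be the half-length of the interval, which is polylogarithmic in $T$. The factor $c/T$ is negligible because $1/(1-\alpha)>1$.\qed

\subsection{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\paragraph{Step 1: the covariance estimator.}
Let $\rho=\sqrt{\log(T/\delta)/T}=O(T^{-1/3})$ and $R=c/\rho$, and regard $\PP$ as a $\rho$-tilt. As in Appendix~\ref{app:main}, $\PP(\cG^c)\le\delta/T$.

For $j\le T$ put $S_j=\sum_{t=n+1}^{n+j}\Delta_t$. The identity \eqref{eq:dec}, with horizon $n+j$, writes $S_j$ as a term of norm at most $C\|\Delta_n\|/\eta_{n+1}$ plus martingale differences of norm at most $C(1+\|\Delta_{t-1}\|)$, $n<t\le n+j$. By Cauchy--Schwarz, \eqref{eq:hoeff} and Lemma~\ref{lem:exp},
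\[
\E\big[e^{\rho\ip v{S_j}}\one_\cG\big]\le Ce^{C\rho^2T}\qquad\text{for every unit vector }v .
\]
Since $\rho^2T=\log(T/\delta)$, Chernoff's bound and a union bound give $\max_j\|S_j\|\le C\rho T$ outside an event of probability $2\delta/T$.

We have $\hat\zeta_j=\zeta_{n+j}-A_{n+j}S_j/j$. Outside that event, replacing $\hat\zeta_j$ by $\zeta_{n+j}$ therefore changes $\hat\Gamma$ by at most
\[
CT^{-2}\sum_{j\le T}\big(\|S_j\|+\|S_j\|^2/j\big)\le C(\rho+\rho^2\log T)\le C\rho .
\]
The resulting matrix and $\bar A$ are averages of bounded independent matrices with weights at most $2/T$. Applying Hoeffding's inequality entrywise, we conclude that $\|\hat\Lambda-\Ls\|\le C\rho$ with probability at least $1-3\delta/T$.

\paragraph{Step 2: coverage.}
On this event, $(1-s)^2\Ls\preceq\hat\Lambda\preceq(1+s)^2\Ls$ with $s=C\rho$. It follows that
\[
(1-s)\cB_\delta(\Ls)\subseteq\cB_\delta(\hat\Lambda)\subseteq(1+s)\cB_\delta(\Ls).
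\]
For ellipsoids this is immediate. For cubes it follows from Anderson's inequality \cite{anderson}: increasing the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set.

The two bounding sets are deterministic and convex. By \eqref{eq:dilate}, the Gaussian misses each with probability $\delta(1+O(\rho\ell_\delta))\le C\delta$. Apply Theorem~\ref{thm:main} to them at level $\min\{1,C\delta\}$. Since $\theta^\star\in\mathcal C_\delta$ exactly when $W\in\cB_\delta(\hat\Lambda)$, we get
\[
|\PP(\theta^\star\notin\mathcal C_\delta)-\delta|\le C(\varepsilon_T(\delta)+\rho\ell_\delta)\delta .
\]
Finally, $\rho\ell_\delta\le\varepsilon_T(\delta)+\ell_\delta\sqrt{\log T/T}$.\qed

\section{Proof of supporting lemmas}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:exp}}

Let $d_t=2\ip{\Delta_{t-1}}{\zeta_t-\EQ\zeta_t-U_t\Delta_{t-1}}$. These are $\Q$-martingale differences with
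\[
|d_t|\le\sigma_t:=C\|\Delta_{t-1}\|(1+\|\Delta_{t-1}\|).
\]
Squaring the TD update and using $2\ip v{\EQ\zeta_t-B_tv}\le-3\beta\|v\|^2+C\rho^2$, we get
\[
\frac{\|\Delta_t\|^2-\|\Delta_{t-1}\|^2}{\eta_t}\le-3\beta\|\Delta_{t-1}\|^2+d_t+C\rho^2+C\eta_t(1+\|\Delta_{t-1}\|^2).
\]
Sum over $n<t\le H$. By summation by parts, the left side is at least
\[
-\frac{\|\Delta_n\|^2}{\eta_{n+1}}-\sum_{t=n+1}^{H-1}(\eta_{t+1}^{-1}-\eta_t^{-1})\|\Delta_t\|^2 .
\]
The coefficient $C\eta_{t+1}+\eta_{t+1}^{-1}-\eta_t^{-1}$ is at most $\beta$ after a constant time, and $\Delta_t$ is bounded before that time. Also $T\rho^2+\sum_{t\le H}\eta_t\le C\sqrt T$. Therefore
\begin{equation}\label{eq:energy}
2\beta\mathcal E\le\frac{\|\Delta_n\|^2}{\eta_{n+1}}+\sum_{t=n+1}^Hd_t+C\sqrt T .
\end{equation}

Put $\lambda=b\rho^2/\beta$ and $\mathcal M=\exp\sum_{t=n+1}^H(\lambda d_t-\lambda^2\sigma_t^2/2)$. Then $\lambda\sqrt T\le b/\beta$, and $\EQ[\mathcal M\mid\cF_n]\le1$ by \eqref{eq:hoeff}. If $\rho R$ is small enough, then on $\cG$
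\[
\tfrac12\lambda^2\sum_{t=n+1}^H\sigma_t^2\le C\lambda^2R^2\mathcal E\le\lambda\beta\mathcal E .
\]
Multiply \eqref{eq:energy} by $\lambda$ and subtract $\lambda\beta\mathcal E=b\rho^2\mathcal E$. On $\cG$, this gives
\[
b\rho^2\mathcal E\le\lambda R^2\Xi+\log\mathcal M+C .
\]
Considering the cases $\|\Delta_n\|\ge1$ and $\|\Delta_n\|<1$, and using $\rho^2\le C\eta_{n+1}$, we also have $\rho\|\Delta_n\|/\eta_{n+1}\le\rho R\,\Xi+C\sqrt\Xi$ on $\cG$. Since $\Xi$ is $\cF_n$-measurable, the expectation in the lemma is at most
\[
C\,\EQ\exp\big\{(\lambda R^2+b\rho R)\Xi+Cb\sqrt\Xi\big\}.
\]
By Lemma~\ref{lem:mom}(iv), this is bounded when $\rho R$ is small enough.\qed

\subsection{Proof of Lemma~\ref{lem:decay}}

Let $\chi_t=\E e^{iV_t}$ and $p_t=1-|\chi_t|^2=\E|e^{iV_t}-\chi_t|^2$. The Hoeffding decomposition
\[
e^{i\sum_{t\in\cI}V_t}=\sum_{\mathcal J\subseteq\cI}\ \prod_{t\in\mathcal J}(e^{iV_t}-\chi_t)\prod_{t\in\cI\setminus\mathcal J}\chi_t
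\]
has orthogonal terms. If $|\mathcal J|>r$, then each summand of $F$ omits some sample in $\mathcal J$. Integrating over that sample shows that this term contributes nothing to the expectation. The sum of the remaining terms has squared $L^2$ norm
\[
\sum_{|\mathcal J|\le r}\ \prod_{t\in\mathcal J}p_t\prod_{t\in\cI\setminus\mathcal J}(1-p_t)\le2^r\prod_{t\in\cI}(1-p_t/2)\le2^re^{-\sum_tp_t/2},
\]
where we used $\one\{|\mathcal J|\le r\}\le2^{r-|\mathcal J|}$. Let $V_t'$ be an independent copy of $V_t$. Since $1-\cos s\ge s^2/4$ for $|s|\le2$,
\[
p_t=\E[1-\cos(V_t-V_t')]\ge\tfrac12\operatorname{Var}V_t .
\]
The Cauchy--Schwarz inequality completes the proof.\qed

\end{document}
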